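\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{A Short Proof of Monotone Improvement\\ for Population-Guided Parallel Policy Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, a short proof is given for the theorem of Jung, Park and Sung that a learner guided by the best policy of a population improves on that policy. The idea is to measure both the updated policy and the best policy against the learner's old policy, and to subtract. The proof needs only a telescoping identity and a weak form of Pinsker's inequality, and both are proved here. It gives the original improvement gap at every state-action pair, with the original constants. It also needs a weaker condition on these constants, which is compatible with the theorem's assumptions for every discount factor. A two-state example shows that some condition on the constants is necessary.
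\end{abstract}

\section{Introduction}

Training a population of policies is a common way to widen the search in reinforcement learning (RL). In Population-guided Parallel Policy Search (P3S), proposed by \citet{jung2020}, each learner maximizes its own Q-function while paying a penalty for moving away from the best policy of the previous period. The main theorem of that work bounds from below the amount by which the updated policy outperforms this best policy.

The difficulty is that three policies are involved. The new policy is compared with the best one, but it is computed from the Q-function of the old one. The original proof replaces the old Q-function by the new one in the optimality condition of the update. It bounds the replacement error on one side by a Bellman recursion and on the other side by coupling, and then runs a second recursion. This takes five lemmas and two propositions.

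In this paper, we keep the old Q-function. Let $g$ be the one-step advantage of the new policy over the old one. The new policy gains at least $g$ over the old policy. The best policy gains at most the discounted sum of $g$ minus the penalty. Subtracting these two statements and bounding $g$ proves the theorem.

\section{Background and Related Works}

\textbf{Population-Guided Learning} The theorem, its assumptions and its constants are due to \citet{jung2020}, and theirs is the only earlier proof we know of. Our argument starts as theirs does, by testing the minimizer of the loss against the best policy. KL constraints between followers and a leader also appear in recent ensemble methods \citep{shitanda2026}.

\medskip\noindent
\textbf{Policy Improvement Bounds} Our main tool is the performance difference identity of \citet{kakade2002}. It underlies the trust-region bound of \citet{schulman2015}, from which the original proof takes its coupling argument. \citet{queeney2021} brought a third policy into such bounds, as a source of samples. In P3S, the third policy is instead the one to be outperformed.

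\medskip\noindent
\textbf{Comparison through the Current Policy} Bounding the gain of an update from below by its first step, and the gain of a competitor from above by the same one-step advantages, is a classical device. It appears in the analysis of policy iteration \citep{puterman1994} and of policy mirror descent \citep{lan2023,xiao2022}, where the competitor is an optimal policy. Our contribution is to observe that it proves the P3S theorem when the competitor is the guiding policy.

\section{Population-Guided Policy Update}

Consider a Markov decision process with bounded reward $r$, transition kernel $p$ and discount factor $\gamma\in(0,1)$. States and actions may be discrete or continuous, and all functions and policies are measurable. We write $\E^\pi_s$ for expectation over the trajectory of a policy $\pi$ from $s_0=s$, and $\E^\pi_{s,a}$ when the first action is fixed to $a$. With the usual $V^\pi$, $Q^\pi$ and $A^\pi=Q^\pi-V^\pi$, define
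\[
A^\pi(s,\mu)=\E_{a\sim\mu(\cdot|s)}\big[A^\pi(s,a)\big],
\qquad
\epsilon_\pi=\sup_{s,a}|A^\pi(s,a)|.
\]

Let $\pi^b$ be the best policy of the previous period. Fix any other learner, and call its policies before and after the update $\pi^{old}$ and $\pi^{new}$. We shorten $Q^{\pi^{old}}$ to $Q^{old}$, and similarly for other symbols. For a weight $\beta>0$, the update is
\begin{equation}\label{eq:update}
\pi^{new}(\cdot|s)\in\operatorname*{arg\,min}_{\nu}\Big\{\E_{a\sim\nu}\big[-Q^{old}(s,a)\big]+\beta\,\KL\big(\nu\,\|\,\pi^b(\cdot|s)\big)\Big\}.
\end{equation}
The loss is minimized at each state, as in the original proof. Given $\rho,d>0$, set
\begin{align*}
K(s)&=\KL\big(\pi^{new}(\cdot|s)\,\|\,\pi^b(\cdot|s)\big), & m&=\max\{\rho\kappa,d\},\\
\kappa&=\sup_s\KL\big(\pi^{new}(\cdot|s)\,\|\,\pi^{old}(\cdot|s)\big), & \Delta(s)&=K(s)-m.
\end{align*}

\subsection{Theoretical Guarantee of Improvement over the Best Policy}

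In this notation, the two assumptions of \citet{jung2020} read as follows.

\begin{assumption}\label{as:1}
$A^{old}(s,\pi^b)\ge0$ for every $s$.
\end{assumption}

\begin{assumption}\label{as:2}
$K(s)\ge m$ for every $s$.
\end{assumption}

The original statement says ``for some $\rho,d>0$''. The constants cannot be arbitrary (Section~\ref{sec:counter}), and \citet{jung2020} specify them in the proof of their Lemma 5:
\begin{equation}\label{eq:orig}
\rho=\frac{2\epsilon_{new}\gamma C}{\beta(1-\gamma)},
\qquad
d=\frac{2\epsilon_{new}\gamma}{\beta(1-\gamma)C},
\qquad C>0.
\end{equation}
Every such pair satisfies
\begin{equation}\label{eq:const}
\beta\sqrt{\rho d}\ \ge\ 2\gamma\min\Big\{\epsilon_{old},\ \frac{\epsilon_{new}}{1-\gamma}\Big\},
\end{equation}
so the following statement contains their Theorem 1.

\begin{theorem}\label{thm:main}
Let $\rho,d>0$ satisfy (\ref{eq:const}). Under Assumptions \ref{as:1} and \ref{as:2}, for every $(s,a)$,
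\begin{equation}\label{eq:main}
Q^{new}(s,a)\ \stackrel{(a)}{\ge}\ Q^b(s,a)+\beta\,\E^b_{s,a}\Big[\sum_{k=1}^\infty\gamma^k\Delta(s_k)\Big]\ \stackrel{(b)}{\ge}\ Q^b(s,a).
\end{equation}
Assumption \ref{as:1} alone gives (a), and Assumption \ref{as:2} alone gives (b).
\end{theorem}

\begin{proof}
The proof is in Appendix A.
\end{proof}

\subsection{A Weaker Condition on the Constants}

Let $g(s)=A^{old}(s,\pi^{new})$. The proof uses (\ref{eq:const}) only to obtain
\begin{equation}\label{eq:weak}
\gamma\,\E_{s'\sim p(\cdot|s,a)}[g(s')]\le\beta m\qquad\text{for all }(s,a).
\end{equation}
Hence, Theorem~\ref{thm:main} holds for all $\rho,d>0$ satisfying (\ref{eq:weak}). The original proof needs instead the conclusion of its Lemma 5,
\begin{equation}\label{eq:strong}
Q^{new}(s,a)-Q^{old}(s,a)=\gamma\,\E_{s'\sim p(\cdot|s,a)}\big[V^{new}(s')-V^{old}(s')\big]\le\beta m\qquad\text{for all }(s,a).
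\end{equation}
Under Assumption~\ref{as:1} we have $g\le V^{new}-V^{old}$ by (\ref{eq:lower}) below, so (\ref{eq:strong}) implies (\ref{eq:weak}). Thus every pair $(\rho,d)$ for which the original argument works is covered, whether or not it has the form (\ref{eq:orig}).

\section{Examples}

In this section, we examine the role of the constants. Nothing here is needed for the proof of Theorem~\ref{thm:main}. In both examples, the solution of (\ref{eq:update}) is $\pi^{new}(a|s)\propto\pi^b(a|s)e^{Q^{old}(s,a)/\beta}$, because the loss equals $\beta$ times the KL divergence from $\nu$ to this distribution, plus a constant.

\subsection{Arbitrary Constants}\label{sec:counter}

Take $\gamma=1/2$, states $x,y$ and actions $\pm1$. At $x$ the reward is zero, action $+1$ leads to $y$, and action $-1$ stays at $x$. The state $y$ is absorbing, and the reward there equals the action. A policy is a pair $(u,v)$ giving the probabilities of $+1$ at $x$ and at $y$. Its values are
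\[
V(y)=2(2v-1),\qquad V(x)=\frac{u}{1+u}V(y).
\]
Let $\pi^{old}=(\frac12,\frac14)$ and $\pi^b=(\frac12,\frac34)$. Assumption~\ref{as:1} holds, with equality at $x$. We have $Q^{old}(x,+1)=-\frac12$ and $Q^{old}(x,-1)=-\frac16$, so for $1/\beta=3\log4$ the new policy has $u=\frac15$ and $\frac34<v<1$. Then $V^{new}(x)<\frac13=V^b(x)$, and therefore $Q^{new}(x,-1)<Q^b(x,-1)$.

However, $K>0$ at both states and $\kappa<\infty$, so Assumption~\ref{as:2} holds for all small enough $\rho$ and $d$. The theorem is thus false without a condition on the constants.

\subsection{Large Discount Factors}

Under the two assumptions, (\ref{eq:onestep}) below gives $g\ge\beta K\ge\beta m$. Then (\ref{eq:pdl}) gives $Q^{new}-Q^{old}\ge\gamma\beta m/(1-\gamma)$. Since $0<m<\infty$, the original condition (\ref{eq:strong}) can hold together with both assumptions only if $\gamma\le1/2$.

Condition (\ref{eq:weak}) has no such limit. Fix any $\gamma<1$, and take one state and two actions with rewards $1$ and $0$. Let $\pi^{old}=\pi^b$ choose the first action with probability $\delta\in(0,\frac12)$, and let $1/\beta=\log\frac{1-\delta}{\delta}$. Then $\pi^{new}$ is uniform, $g=\frac12-\delta$, and $K=\kappa=-\frac12\log(4\delta(1-\delta))$. Both assumptions hold with $\rho=1$ and $d=K$. As $\delta\to0$, we have $\beta m\to\frac12$ and $\gamma g\to\frac\gamma2$, so (\ref{eq:weak}) holds for small $\delta$.

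\section{Conclusion}

In this paper, we have derived the P3S improvement theorem by subtracting two performance differences taken from the same old policy. This removes the change of Q-function, the coupling and the two separate recursions of the original proof, and it weakens the requirement on the constants. Like the original theorem, the result concerns exact Q-functions and statewise updates.

\section*{Appendix A. Proof of Theorem \ref{thm:main}}

\subsection*{A.1. Standard Preliminaries}

\begin{lemma}
For any policies $\pi,\mu$ and any state $s$,
\begin{gather}
V^\mu(s)-V^\pi(s)=\E^\mu_s\Big[\sum_{k=0}^\infty\gamma^kA^\pi(s_k,\mu)\Big],\label{eq:pdl}\\
|A^\pi(s,\mu)|\le2\epsilon_\pi\sqrt{D},\label{eq:adv}
\end{gather}
where $D$ is the KL divergence between $\pi(\cdot|s)$ and $\mu(\cdot|s)$, taken in either order and assumed finite.
\end{lemma}

\begin{proof}
Under $\mu$, the term $A^\pi(s_k,\mu)$ is the conditional mean of $r(s_k,a_k)+\gamma V^\pi(s_{k+1})-V^\pi(s_k)$ given $s_k$. In the discounted sum the bounded $V^\pi$ terms telescope to $-V^\pi(s)$, which gives (\ref{eq:pdl}).

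Let $u,v$ be densities of the two action distributions, named so that $D=\KL(u\|v)$. By $A^\pi(s,\pi)=0$ and Cauchy--Schwarz, $|A^\pi(s,\mu)|\le\epsilon_\pi\|u-v\|_1\le2\epsilon_\pi\|\sqrt u-\sqrt v\|_2$. Now (\ref{eq:adv}) follows from $\log z\le z-1$, which gives
\[
D=-2\int u\log\sqrt{v/u}\ \ge\ 2-2\int\sqrt{uv}=\|\sqrt u-\sqrt v\|_2^2.\qedhere
\]
\end{proof}

\subsection*{A.2. Proof of the Theorem}

Inequality (b) is immediate, since Assumption~\ref{as:2} says that $\Delta\ge0$. We prove (a). Recall that $g(s)=A^{old}(s,\pi^{new})$.

\medskip\noindent
\textbf{Subtraction} Assumption~\ref{as:1} and the candidate $\nu=\pi^b(\cdot|s)$ in (\ref{eq:update}) give
\begin{equation}\label{eq:onestep}
0\ \le\ A^{old}(s,\pi^b)\ \le\ g(s)-\beta K(s).
\end{equation}
In particular, $g\ge0$ and $K$ is bounded. Apply (\ref{eq:pdl}) with $\pi=\pi^{old}$. For $\mu=\pi^{new}$ keep only the first term, and for $\mu=\pi^b$ use (\ref{eq:onestep}):
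\begin{align}
V^{new}(s)-V^{old}(s)&\ \ge\ g(s),\label{eq:lower}\\
V^b(s)-V^{old}(s)&\ \le\ \E^b_s\Big[\sum_{k=0}^\infty\gamma^k\big(g(s_k)-\beta K(s_k)\big)\Big].\nonumber
\end{align}
When we subtract, the term $g(s_0)=g(s)$ cancels:
\begin{equation}\label{eq:key}
V^{new}(s)-V^b(s)\ \ge\ \E^b_s\Big[\sum_{k=0}^\infty\gamma^k\big(\beta K(s_k)-\gamma g(s_{k+1})\big)\Big].
\end{equation}

\noindent
\textbf{Bounding $g$} If $\kappa=\infty$, then $\Delta=-\infty$ and (a) is trivial. Otherwise, (\ref{eq:adv}) gives $g\le2\epsilon_{old}\sqrt\kappa$. Also, by (\ref{eq:lower}), (\ref{eq:pdl}) and (\ref{eq:adv}),\footnote{This line is the estimate behind Lemma 4 of \citet{jung2020}. It is needed only to express the constants through $\epsilon_{new}$, as in (\ref{eq:orig}).}
\[
g(s)\le V^{new}(s)-V^{old}(s)=-\E^{old}_s\Big[\sum_{k=0}^\infty\gamma^kA^{new}(s_k,\pi^{old})\Big]\le\frac{2\epsilon_{new}\sqrt\kappa}{1-\gamma}.
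\]
So (\ref{eq:const}) yields $\gamma g\le\beta\sqrt{\rho\kappa\cdot d}\le\beta m$, and hence (\ref{eq:weak}).

\medskip
By (\ref{eq:weak}), each term $\gamma g(s_{k+1})$ in (\ref{eq:key}) has expectation at most $\beta m$. Applying (\ref{eq:key}) at the state that follows $(s,a)$, we obtain
\[
Q^{new}(s,a)-Q^b(s,a)=\gamma\,\E_{s_1\sim p(\cdot|s,a)}\big[V^{new}(s_1)-V^b(s_1)\big]\ \ge\ \beta\,\E^b_{s,a}\Big[\sum_{k=1}^\infty\gamma^k\Delta(s_k)\Big],
\]
which is (a). \qed

\end{document}
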